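# Contextual Pricing with Several Linear Buyers in Polynomial Time: Optimal Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual pricing and contextual search when the hidden value is the maximum of $K$ unknown linear functions of an adversarial context in $\mathbb R^d$. Each of the $T$ rounds reveals one comparison. For every fixed $K$ we give a polynomial-time algorithm with regret $\tilde O(\sqrt{d^KT})$, and it tolerates an unknown number of corrupted rounds. For pricing, the exponent $1/2$ is *minimax optimal* for every $K\ge2$, and for $K=2$ we also attain the optimal dependence on $d$. For search, we obtain logarithmic regret when $K=2$. When $K=3$, any smaller exponent than $1/2$ would give a polynomial-time learner for intersections of two halfspaces with polynomial weights. As a consequence of our method, XOS valuations with a fixed number of clauses are PAC learnable, with no approximation factor, from one posted price per example.

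## 1 Introduction

The subject of this paper is *contextual pricing with several buyers*. In round $t$ a seller sees features $x_t\in\mathbb R^d$, posts a price $p_t$, and observes only

$$
y_t=\mathbf 1\{v_t\ge p_t\},\qquad v_t=f(x_t):=\max_{1\le k\le K}\langle\beta_k^*,x_t\rangle,\qquad t=1,\dots,T.
$$

The vectors $\beta_k^*$ are unknown. They may describe $K$ buyers who face a common price, with the seller learning whether the item sold but not to whom. They may also describe one buyer with an XOS valuation of $K$ clauses, where $x_t$ is the indicator of a bundle. The *pricing regret* is $\sum_t(v_t-p_ty_t)$, and the *search regret* is $\sum_t|v_t-p_t|$.

For $K=1$ each answer is a linear constraint, and cutting-plane methods are efficient and nearly optimal. For $K\ge2$ a sale says that one of $K$ constraints holds, so the set of consistent parameters is not convex. The known general algorithm for search maintains a net of exponential size. To our knowledge, no polynomial-time algorithm with regret $\mathrm{poly}(d)\,T^{1-c}$, for a constant $c>0$, has been published for either loss, even when $K=2$.

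**Contributions.** We give such algorithms and identify the right exponent. In this summary $K$ is fixed and logarithmic factors are suppressed.

- One polynomial-time algorithm has pricing and search regret $\sqrt{d^KT}+d^KC$, where $C$ is the unknown number of corrupted rounds. If instead the answers are flipped at a known constant rate, it has regret $d^{K/3}T^{2/3}$.
- For $K=2$ we obtain pricing regret $\sqrt{dT}+d^2$ and search regret $d^2$.
- Every algorithm has pricing regret at least of order $\sqrt{KdT}$ once $K\ge2$. A second buyer thus raises the minimax rate from $\log\log T$ to $\sqrt T$.
- For search with $K\ge3$, the exponent $1/2$ is optimal among polynomial-time algorithms, unless intersections of two halfspaces with polynomial weights are learnable in polynomial time.

## 2 Related Work and Contributions

Kleinberg and Leighton [12] settled pricing against a fixed value. The linear contextual problem was developed in [6, 16, 20]. Liu, Paes Leme and Schneider [15] obtained polynomial-time regret $O(d\log\log T+d\log d)$ for pricing and $O(d\log d)$ for search. Corrupted rounds were studied for linear values in [14].

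The paper [15] is the closest to ours. It identifies valuations defined by a maximum as a source of non-convexity. It gives search regret $O(D^2)$ for any class of covering dimension $D$, using nets of size exponential in $D$. It also shows that no such general bound holds for pricing. Methods for Lipschitz valuations [18] apply to our model, but their exponents tend to $1$ with the dimension. Lykouris et al. [17] study a different model, in which one buyer of a random type arrives in each round. Their $\tilde O(K\sqrt{dT})$ guarantee is computationally efficient only when the type is revealed.

Balcan et al. [3] learn XOS valuations with $K$ clauses up to a factor $O(K^\alpha)$ in time $d^{O(1/\alpha)}$, and they introduce learning from posted prices. With real-valued labels, maxima of linear functions have been learned under Gaussian designs [9], and under arbitrary bounded designs in time exponential in the inverse accuracy [10].

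We use several existing ideas.

- Multiplying residuals to remove a hidden label goes back to [2, 24]. Chen, Yi and Caramanis [5] use it to linearize two-component regression in the sum and the symmetrized product of the regressors. Our two-buyer algorithm works with these two quantities.
- Describing a graph by a sublevel set of a Christoffel–Darboux polynomial is due to [19]. Log-determinant potentials are standard; see [1].
- Lemma 1 is a form of Bernstein's inequality for rational functions [4]. The speed that it bounds also appears in [8].
- Our exploration schedule and pricing lower bound follow the pattern of apple tasting [11]. Random perturbation of a guess is used in [15].

The new ingredient is a randomized update that enlarges a positive definite matrix, on average, in the direction of a value that is never observed. It uses one bit, and its relative size is bounded however ill-conditioned the matrix is. Accuracy therefore enters our bounds only through a logarithm, which keeps the exponent of $T$ independent of $K$.

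## 3 Main Results

### 3.1 Problem Set Up

Contexts lie in $[-1,1]^d$, prices lie in $[0,1]$, and $\|\beta_k^*\|_1\le R$. The learner knows $d,K,R,T$. In round $t$, an adversary who knows the whole past chooses $x_t$ and $v_t\in[0,1]$. The learner then sees $x_t$, tosses fresh coins and posts $p_t$. The round is *clean* if $v_t=f(x_t)$, and *corrupted* otherwise. Corrupted rounds are allowed only in Theorem 1.

Let $\phi(x,s)\in\mathbb R^N$ list the monomials of degree at most $K$ in $(x,s)$. Here $N=\binom{d+K+1}{K}\le(d+2)^K$. Define $w^*$ by

$$
P(x,s):=\prod_{k=1}^K\big(s-\langle\beta_k^*,x\rangle\big)=\langle w^*,\phi(x,s)\rangle .
$$

Then $P(x,f(x))=0$. Since $P$ is monic in $s$ and the $\ell_1$ norm of coefficients is submultiplicative, $1\le\|w^*\|_2\le(1+R)^K$.

Our algorithms maintain a matrix $V\succ0$. Given $V$ and a context $x$, put

$$
\kappa(s):=\phi(x,s)^\top V^{-1}\phi(x,s),\qquad G(s):=\frac{\phi(x,s)\phi(x,s)^\top}{\kappa(s)} .
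$$

The Cauchy–Schwarz inequality gives

$$
P(x,s)^2\le (w^{*\top}Vw^*)\,\kappa(s).\tag{1}
$$

We call $s\in[0,1]$ *certified* if $\kappa(s)\le1$. As long as $w^{*\top}Vw^*$ is small, a certified number is close to some buyer's value.

If $v=f(x)$ were observed, adding a multiple of $G(v)$ to $V$ would increase $\det V$ without changing $w^{*\top}Vw^*$. Algorithm 1 does this in expectation. The polynomial $\kappa$ has degree $2K$ and is positive on $\mathbb R$. Let $z_1,\dots,z_K$ be its roots in the upper half-plane, with multiplicity. They define a mixture of Cauchy densities,

$$
\mu(s):=\frac1{\pi K}\sum_{j=1}^K\frac{\operatorname{Im}z_j}{|s-z_j|^2}.
$$

> **Algorithm 1: Probe$(V,x,b,\eta)$.** If $b>1$, post $1$ and return $V$. Otherwise toss a fair coin.
>
> - On heads, post $b$ and set $\Delta=G(b)$.
> - On tails, draw $S\sim\mu$. If $b<S\le1$, post $S$ and set $\Delta=G'(S)/\mu(S)$. If not, post $b$ and set $\Delta=0$.
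>
> Receive the answer $y$ and return $V^+=V+2\eta y\Delta$.

**Notation.** For an accuracy $\epsilon\in(0,1]$, set

$$
\eta_0:=\frac1{700K^2},\qquad \lambda:=\frac1T\Big(\frac{\epsilon}{1+R}\Big)^{2K},\qquad L:=\log\frac{2dT(1+R)}{\epsilon}.
$$

All regret bounds take $\epsilon=1/T$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 3.2 Arbitrary Noise

> **Algorithm 2.** Parameters: $\rho,\eta$. Set $\gamma=\rho\eta$ and $V=\lambda I$. In round $t$, let $a_t$ be the largest certified number, or $0$ if there is none. Put $b_t=a_t+\epsilon$.
>
> - With probability $\rho$, set $V\leftarrow$ Probe$(V,x_t,b_t,\eta)$.
> - Otherwise post $\max\{a_t-\epsilon,0\}$. If this price is refused, set $V\leftarrow V/(1+\gamma)$.

Call a round *good* if $v_t-2\epsilon\le p_t\le v_t$. A good round costs at most $2\epsilon$ in either loss, and any round costs at most $1$.

**Theorem 1 (Arbitrary noise).** *Suppose at most $C$ rounds are corrupted. Run Algorithm 2 with $\eta=\eta_0$ and $\rho=\min\{1,\sqrt{K^3NL/T}\}$. The expected number of rounds that are not good is*

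$$
\lesssim\sqrt{K^3NLT}+NC .
$$

*The expected pricing regret and search regret obey the same bound.*

**Discussion of Assumptions.**

(1) The algorithm does not know $C$. An upper bound on $K$ suffices, since buyers may be repeated.

(2) We assume no separation between buyers and no distribution on contexts. A buyer may attain the maximum arbitrarily rarely.

(3) The norm bound $R$ enters only through $L$, so the choice of norms is immaterial.

### 3.3 Stochastic Noise

Now suppose the learner sees a bit $y_t'$ obtained by flipping $y_t$ independently with a known probability $\nu<1/2$. Regret is still defined by $y_t$. Put $A=1/(1-2\nu)$. We pass $A(y_t'-\nu)$ to Probe as the answer, and we omit the division by $1+\gamma$.

**Theorem 2 (Stochastic noise).** *With $\rho=\min\{1,K(A^2NL/T)^{1/3}\}$ and $\eta=\rho\eta_0/A^2$, both expected regrets are $\lesssim K(A^2NL)^{1/3}T^{2/3}$.*

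### 3.4 Two Buyers

Let $K=2$ and $g^*=\beta_1^*+\beta_2^*$. If one buyer has value $a$, the other has value $\langle g^*,x\rangle-a$. Once one value is certified, what remains is a linear problem. We use the following result for it.

**Cutting planes** (Vaidya [23]). *Given $0<r\le R_0$, a deterministic polynomial-time procedure maintains a point $\hat g\in\mathbb R^d$. It updates the point whenever it receives a cut $\{g:\langle c,g-\hat g\rangle\ge0\}$ with $c\neq0$. If some ball of radius $r$ inside $[-R_0,R_0]^d$ lies in every cut, then the number of cuts is at most $Q\lesssim d\log(2dR_0/r)$.*

We take $R_0=2R+1$ and $r=\epsilon/\sqrt d$, so that $Q\lesssim dL$.

> **Algorithm 3.** Parameter: $\rho\le1/2$. Set $V=\lambda I$. In round $t$:
>
> - If no number is certified, set $V\leftarrow$ Probe$(V,x_t,0,\eta_0)$.
> - Otherwise let $a_t$ be the largest certified number, and put $\hat v_t=\max\{a_t,\langle\hat g,x_t\rangle-a_t\}$. Post the high price $\hat v_t+2\epsilon$ with probability $\rho$, and the low price $\hat v_t-2\epsilon$ otherwise. If a high price is accepted, cut with $c=x_t$. If a low price is refused, cut with $c=-x_t$.
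>
> Prices are clipped to $[0,1]$, and a price above $1$ is treated as refused. Cuts with $c=0$, and cuts after the first $Q$, are ignored.

**Theorem 3 (Two buyers).** *With $\rho=1/2$, the expected search regret of Algorithm 3 is $\lesssim d^2L$. With $\rho=\min\{1/2,\sqrt{dL/T}\}$, its expected pricing regret is $\lesssim\sqrt{dLT}+d^2L$.*

### 3.5 Minimax and Computational Lower Bounds

An instance is *XOS* if its contexts lie in $\{0,1\}^d$ and all $\beta_k^*$ are nonnegative.

**Theorem 4 (Lower bound, pricing).** *Let $K\ge2$ and $T\ge4Kd$. The following hold for every algorithm, efficient or not.*

1. *If $d\ge3$, some instance with $R=4KT$ forces expected pricing regret $\gtrsim\sqrt{KdT}$.*
2. *If $d\ge4\lceil16\log T\rceil$, some XOS instance with $R=d$ forces expected pricing regret $\gtrsim\sqrt{KdT/\log T}$.*

Thus the exponent in Theorem 1 is optimal for pricing. For $K=2$ and $T\ge d^3$, Theorem 3 attains the minimax rate $\sqrt{dT}$ up to logarithms.

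For search, exponential time gives regret independent of $T$ [15], so any obstruction must be computational.

**Theorem 5 (Lower bound, computation).** *Fix $c>0$. Consider algorithms running in time $\mathrm{poly}(d,T)$ on XOS instances with $R=1$ and i.i.d. contexts.*

1. *Suppose one has expected search regret $\mathrm{poly}(d)\,T^{1/2-c}$ for $K=3$. Then intersections of two halfspaces on $\{0,1\}^n$, with integer coefficients bounded by $W$, are PAC learnable in time polynomial in $n$, $W$ and the accuracy and confidence parameters.*
2. *Suppose one has expected pricing or search regret $\mathrm{poly}(d)\,T^{1-c}$ for some $K=K(d)$. Then DNF formulas with $K-1$ terms on $d-1$ variables are PAC learnable in polynomial time.*

The class in Part 1 can be learned in time $n^{O(\log W)}$ [13], and no polynomial-time algorithm is known. For every $K(d)\to\infty$, the conclusion of Part 2 is false under the local pseudorandom generator assumption of Daniely and Vardi [7]. This is why we keep $K$ fixed.

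### 3.6 Implications for Learning Valuations

In learning with prices [3], bundles are drawn from an unknown distribution. The learner quotes one price for each bundle and sees whether it is accepted.

**Corollary 1 (XOS valuations).** *Let $F:\{0,1\}^d\to\{0,1,\dots,B\}$ be an XOS valuation with $K$ clauses, and let $\mathcal D$ be any distribution. From $n$ examples with one price each, an algorithm running in time $\mathrm{poly}(N,n,\log B)$ returns $h$ such that*

$$
\mathbb E\ \Pr_{x\sim\mathcal D}\big[h(x)\ne F(x)\big]\lesssim\frac{K^3N\log(2dnB)}{n}.
$$

For fixed $K$, this removes the approximation factor of [3].

### 3.7 Scalability

Each probe changes $V$ by a matrix of rank at most two, so $V^{-1}$ is easy to maintain. A round of Algorithm 2 takes $O(KN^2)$ arithmetic operations, plus root finding for two univariate polynomials of degree $2K$. We analyze the algorithms in exact arithmetic. Appendix G shows that the same bounds hold with polynomially many bit operations.

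## 4 Proof Outline

We state the three basic lemmas here and explain how they are used. Complete proofs are in the appendix.

### 4.1 Notation and Preliminaries

The first lemma explains the choice of $\mu$.

**Lemma 1.** *Let $r(s)=V^{-1/2}\phi(x,s)$ and $u(s)=r(s)/\|r(s)\|_2$. Then $\|u'(s)\|_2\le\pi K\mu(s)$ for all real $s$.*

**Lemma 2.** *Fix $V\succ0$, $x$, $b\ge0$, $v\in[0,1]$ and $A\ge1$. Suppose the answer in Probe satisfies $|y|\le A$ and has conditional mean $\mathbf 1\{v\ge p\}$ given the random choices of Probe, where $p$ is the posted price. If $\eta\le\eta_0/A^2$, then*

(a) $\frac12V\preceq V^+\preceq\frac32V$;

(b) $\mathbb EV^+=V+\eta\,G(v)\,\mathbf 1\{v\ge b\}$;

(c) $\mathbb E\log\det V^+-\log\det V\ge\eta\,\mathbf 1\{v\ge b\}-350\eta^2K^2A^2$;

(d) *if $y=\mathbf 1\{v\ge p\}$ exactly, the left side of* (c) *is at least $\frac\eta2\mathbf 1\{v\ge b\}$.*

Write $V_t$ for the matrix at the start of round $t$, and $\kappa_t$ for the corresponding polynomial.

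**Lemma 3.** *In the settings of Theorems 1–3, and for any value of $\rho$, we have $\mathbb E\log\det V_{T+1}-\log\det V_1\le2KNL$.*

Finally, let $M_t:=\epsilon^{-2K}w^{*\top}V_tw^*$, so that $M_1\le1/T$. If $M_t<1$ and $s$ is certified, then (1) gives $|P(x_t,s)|<\epsilon^K$. Therefore

$$
M_t<1\ \text{ and }\ s\text{ certified}\quad\Longrightarrow\quad\min_k|s-\langle\beta_k^*,x_t\rangle|<\epsilon\quad\Longrightarrow\quad s<f(x_t)+\epsilon .\tag{2}
$$

### 4.2 Upper Bounds: Proof Outline

There are three steps.

(1) On a clean round, the mean update of a probe annihilates $w^*$, whichever buyer attains the maximum. Without corruptions, $M_t$ is therefore a positive martingale and stays below $1$ with high probability. By (2), the algorithm does not overprice. Each division by $1+\gamma$ offsets one corruption.

(2) Whenever the algorithm underestimates the value, a probe raises $\log\det V$ in expectation. Lemma 3 limits how often this can happen.

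(3) Balancing the cost of probing against the cost of underestimating determines $\rho$.

### 4.3 Lower Bounds: Proof Outline

Both constructions use a known buyer who wins on almost all contexts. In Theorem 4, the seller can find the rare valuable contexts only by risking refusals. In Theorem 5, the rare contexts form a union of two halfspaces. We simulate the learner from binary labels until it first guesses high on such a context. If its regret is well below $\sqrt T$, its guesses must be correlated with the label before that time.

## 5 Conclusion

For any fixed number $K\ge2$ of linear buyers, the minimax pricing regret grows as $\sqrt T$ up to logarithms, and this rate is attainable in polynomial time. For search, two buyers admit logarithmic regret. Improving on $\sqrt T$ with three would require a new algorithm for intersections of halfspaces.

Two questions remain open. For $K\ge3$, our upper and lower bounds differ in their power of $d$. We also do not know whether the exponent $2/3$ in Theorem 2 is optimal for efficient algorithms.

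# Appendix

Throughout, $\mathbb E_t$ denotes expectation given the past and $(x_t,v_t)$. We use Ville's inequality: a nonnegative supermartingale $(S_t)$ satisfies $\Pr[\max_tS_t\ge1]\le\mathbb ES_1$.

## A Proofs of Theorem 1 and Corollary 1

A *refusal* is a non-probing round whose price is refused. Let $H_t$ and $C_t$ count the refusals and the corrupted rounds before round $t$. Put $H=H_{T+1}$ and $U=\#\{t:v_t\ge b_t\}$.

### Step (1): Bounding the Refusals

The quantity $M_t(1+\gamma)^{H_t}$ does not change in a non-probing round. By Lemma 2(b),

$$
\mathbb E_t\big[M_{t+1}(1+\gamma)^{H_{t+1}}\big]=(1+\gamma)^{H_t}\Big(M_t+\gamma\,\frac{P(x_t,v_t)^2}{\epsilon^{2K}\kappa_t(v_t)}\,\mathbf 1\{v_t\ge b_t\}\Big).
$$

The fraction vanishes on a clean round. By (1), it is at most $M_t$ on any round. Hence $S_t:=M_t(1+\gamma)^{H_t-C_t}$ is a supermartingale, and it is positive by Lemma 2(a). With probability at least $1-1/T$, we have $S_t<1$ for all $t$. Assume this event.

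Suppose a clean round $t$ is a refusal. Then $p_t>v_t\ge0$, so $a_t=p_t+\epsilon$ is certified and exceeds $f(x_t)+\epsilon$. By (2), $M_t\ge1$, and therefore $H_t<C_t$.

Apply this to the last clean refusal, if there is one. At most $C_t$ refusals occur up to and including it. All later refusals are corrupted, so there are at most $C-C_t$ of them. Thus $H\le C$ on the event, and

$$
\mathbb EH\le C+1 .
$$

### Step (2): Bounding the Underestimates

Let $\Phi_t=\log\det V_t+NH_t\log(1+\gamma)$. This also does not change in a non-probing round. Lemma 2(d) gives

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\ge\frac\gamma2\,\mathbf 1\{v_t\ge b_t\}.
$$

Sum over $t$, and use Lemma 3 and $\log(1+\gamma)\le\gamma$. This yields

$$
\mathbb EU\le\frac{4KNL}{\gamma}+2N\,\mathbb EH=\frac{2800K^3NL}{\rho}+2N\,\mathbb EH.\tag{3}
$$

### Step (3): Producing the Regret Bound

Consider a round that is neither a probe nor a refusal and has $v_t<b_t$. Then $p_t\le v_t<a_t+\epsilon\le p_t+2\epsilon$, so the round is good. The expected number of other rounds is at most

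$$
\rho T+\mathbb EH+\mathbb EU\lesssim\rho T+\frac{K^3NL}{\rho}+NC .
$$

If $\rho<1$, this is the stated bound. If $\rho=1$, the stated bound is at least $T$ and holds trivially. With $\epsilon=1/T$, good rounds add at most $2$ to either regret. This proves Theorem 1. ∎

### Proof of Corollary 1

Take $f=F/B$. Its weights are nonnegative and the full bundle has value at most $1$, so $R=1$ is valid. Run Algorithm 2 with $T=n$, $\rho=1$, $\eta=\eta_0$ and $\epsilon=1/(3B)$. Then $H=0$ and $S_t=M_t$.

Let $h_t(x)$ be the integer nearest to $Ba$, where $a$ is the estimate that the algorithm computes from $V_t$ and $x$. If $M_t<1$ and $v_t<b_t$, then $|a_t-v_t|<\epsilon$ by (2), and so $h_t(x_t)=F(x_t)$. The expected number of rounds with $h_t(x_t)\ne F(x_t)$ is therefore at most $\mathbb EU+1$.

Return $h_\tau$ for a uniformly random $\tau\in\{1,\dots,n\}$. Since $x_t$ is independent of $V_t$, its expected error is at most $(\mathbb EU+1)/n$. Now apply (3). ∎

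## B Proof of Theorem 2

The answer $A(y_t'-\nu)$ has conditional mean $y_t$ and modulus at most $A$, so Lemma 2 applies. All rounds are clean, so $M_t$ is a positive martingale. By Ville's inequality and (2), with probability at least $1-1/T$ no non-probing price exceeds the value.

Define $U$ as in Appendix A. Lemma 2(c) and Lemma 3 give

$$
\rho\eta\,\mathbb EU\le2KNL+350\rho\eta^2K^2A^2T,
\qquad\text{so}\qquad
\mathbb EU\le\frac{1400K^3A^2NL}{\rho^2}+\frac{\rho T}2 .
$$

As in Step (3), each expected regret is at most $\rho T+\mathbb EU+3$. Substituting $\rho$ proves the theorem, the case $\rho=1$ being trivial. ∎

## C Proof of Theorem 3

Every probe has $b=0\le v_t$. By Lemma 2(d) and Lemma 3, the expected number of probes is at most $4KNL/\eta_0\lesssim d^2L$.

Again $M_t$ is a positive martingale. Let $\sigma$ be the first $t$ with $M_t\ge1$. Since $\Pr[\sigma\le T]\le1/T$, the rounds $t\ge\sigma$ cost at most $1$ in expectation. Whether $t<\sigma$ is determined before round $t$.

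Consider a non-probing round $t<\sigma$, and put $\psi(z)=\max\{a_t,z-a_t\}$. By (2), $a_t$ is within $\epsilon$ of one buyer's value. Then $\langle g^*,x_t\rangle-a_t$ is within $\epsilon$ of the other's. Hence

$$
\big|\psi(\langle g^*,x_t\rangle)-v_t\big|<\epsilon,\qquad \hat v_t=\psi(\langle\hat g,x_t\rangle).
$$

The function $\psi$ is nondecreasing and $1$-Lipschitz. An accepted high price therefore implies $\langle g^*-\hat g,x_t\rangle>\epsilon$, and a refused low price implies $\langle g^*-\hat g,x_t\rangle<-\epsilon$. Since $\|x_t\|_2\le\sqrt d$, every cut contains the ball of radius $\epsilon/\sqrt d$ around $g^*$. So at most $Q$ cuts arise before $\sigma$.

The non-probing rounds before $\sigma$ are of three kinds.

- If $v_t\ge\hat v_t+2\epsilon$, a cut arises with probability $\rho$. There are at most $Q/\rho$ such rounds in expectation.
- If $v_t<\hat v_t-2\epsilon$, a cut arises with probability $1-\rho\ge1/2$. There are at most $2Q$ such rounds in expectation.
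- Otherwise the search loss is at most $4\epsilon$. So is the pricing loss, unless the high price is drawn.

The expected search regret is thus $\lesssim d^2L+dL/\rho$. The bound for pricing has the additional term $\rho T$. The stated choices of $\rho$ finish the proof. ∎

## D Proof of Theorem 4

**The instances.** We use $J$ disjoint blocks of coordinates, with $J$ specified below. Put $s=(K-1)J$ and $m=\lfloor\sqrt{T/s}\rfloor\ge2$. Each block supports $n=(K-1)m\le T$ contexts, divided into $K-1$ groups of size $m$. In each of the $s$ groups, choose one *special* context independently and uniformly.

Buyer $K$ will value all these contexts at $1/2$. In each block, buyer $k<K$ will value the special context of group $k$ at $1$, and every other context at most $1/2$.

For Part 1, take $J=\lfloor d/3\rfloor$ blocks of size three, with contexts $(1,i/n,i^2/n^2)$ for $1\le i\le n$. Buyer $K$ has coefficients $(1/2,0,0)$ in each block. A buyer with special index $j$ has coefficients $(1-j^2,2nj,-n^2)$, which give the value $1-(i-j)^2$. Every $\ell_1$ norm is at most $4Jn^2\le4KT$.

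For Part 2, let $q=\lceil16\log T\rceil$ and take $J=\lfloor d/(4q)\rfloor$ blocks of size $4q$. Form a random bundle by choosing one item from each of $q$ quadruples. By Hoeffding's inequality, two independent bundles share more than $q/2$ items with probability at most $e^{-q/8}\le T^{-2}$. So there are $n$ bundles of size $q$ whose pairwise intersections have size at most $q/2$. Buyer $K$ gives weight $1/(2q)$ to every item. Buyer $k<K$ gives weight $1/q$ to the items of its special bundles, and zero to the rest.

Present each of the $sm$ contexts $m$ times in a fixed order, and fill the remaining rounds with $x=0$.

**The regret.** Fix a group, the learner's coins, and the special contexts of all other groups. Consider the reference run in which every context of this group has value $1/2$. Say that a context is *tested* when it receives a price above $1/2$. Rank the $m$ contexts of the group by the time of their first test in the reference run, placing untested contexts last.

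The true run agrees with the reference run until the special context is first tested. Let $j$ be its rank. If it is tested, then $j-1$ other contexts of the group were refused earlier, at a cost of $1/2$ each. If it is never tested, each of its $m$ appearances costs at least $1/2$. In both cases the group costs at least $(j-1)/2$.

The rank $j$ is uniform on $\{1,\dots,m\}$. Summing over groups, the expected regret is at least $s(m-1)/4\ge\sqrt{sT}/12$. Some fixed choice of special contexts therefore forces at least this much. Finally, $s\gtrsim Kd$ in Part 1 and $s\gtrsim Kd/\log T$ in Part 2. ∎

## E Proof of Theorem 5

Append a constant coordinate $1$ to each example, so that $d=n+1$. Consider a target

$$
\chi(x)=\mathbf 1\Big\{\max_{k<K}\langle h_k,x\rangle\ge1\Big\},\qquad h_k\in\mathbb Z^d,\quad\|h_k\|_\infty\le W .
$$

Let $\mathbf e$ be the all-ones vector. Set $\beta_K^*=\mathbf e/(2d)$ and $\beta_k^*=(\mathbf e+h_k/W)/(2d)$ for $k<K$. This is an XOS instance with $R=1$. Put $f_0(x)=\langle\beta_K^*,x\rangle$ and $\theta=1/(2dW)$. Then $f=f_0$ on negative examples and $f\ge f_0+\theta$ on positive ones.

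Draw all the algorithm's coins in advance. Its state before round $t$ defines a classifier $\chi_t$, which outputs $1$ on $x$ when the price for $x$ would exceed $f_0(x)+\theta/2$. A mistake of $\chi_t$ on $x_t$ costs at least $\theta/2$ in either loss; for pricing we use $f_0\ge\theta$. So the expected number of mistakes is at most $B:=\max\{2,2\,\mathrm{Reg}/\theta\}$, where $\mathrm{Reg}$ is the assumed regret bound.

### Part 1 of the Theorem

The complement of an intersection of two halfspaces has the form above with $K=3$, after increasing $W$ by at most one. Let $\mathcal D$ be the example distribution. Let $\mathcal D_0$ and $\mathcal D_1$ be its conditional laws given the label.

The regret assumption lets us choose $T=\mathrm{poly}(d,W)$ with $T\ge64B^2$. If the probability of label $1$ differs from $1/2$ by more than $1/(128B)$, a constant classifier has that advantage over random guessing. Assume otherwise. Then both conditional laws can be sampled by rejection.

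Run the algorithm on i.i.d. contexts from $(1-q)\mathcal D_0+q\mathcal D_1$, where $q=8B/T\le1/2$. Let $\sigma$ be the first round with $\chi(x_t)=\chi_t(x_t)=1$. Before $\sigma$, every answer can be computed from the label. Indeed, a negative example has the known value $f_0(x_t)$, and a positive example is sold.

By Chebyshev's inequality, there are fewer than $4B$ positive rounds with probability at most $1/(2B)\le1/4$. By Markov's inequality, there are at least $4B$ mistakes with probability at most $1/4$. If $\sigma>T$, every positive round is a mistake. Hence $\Pr[\sigma\le T]\ge1/2$.

Write $\alpha_{t,i}=\mathcal D_i(\chi_t=1)$. Then

$$
q\,\mathbb E\sum_{t\le T}\alpha_{t,1}\mathbf 1\{t\le\sigma\}=\Pr[\sigma\le T]\ge\frac12,\qquad(1-q)\,\mathbb E\sum_{t\le T}\alpha_{t,0}\le B .
$$

Draw $\tau$ uniformly from $\{1,\dots,T\}$. Output $\hat\chi=\chi_\tau$ if $\tau\le\sigma$, and $\hat\chi=0$ otherwise. This uses only answers from before $\sigma$. Moreover,

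$$
\mathbb E\big[\mathcal D_1(\hat\chi=1)-\mathcal D_0(\hat\chi=1)\big]\ge\frac1{16B}-\frac{2B}T\ge\frac1{32B}.
$$

The expected advantage of $\hat\chi$ is thus at least $1/(64B)$ under $(\mathcal D_0+\mathcal D_1)/2$, and at least $1/(128B)$ under $\mathcal D$.

Repeat this polynomially many times, and validate the outputs and the two constants on fresh examples. This is a weak learner with inverse polynomial advantage for every distribution. Boosting [22] converts such a learner into a polynomial-time PAC learner.

### Part 2 of the Theorem

For the $k$-th term of a DNF formula, let $\langle h_k,x\rangle$ be one minus the number of violated literals. Then $W=d$ suffices, and $f=f_0+\theta\chi$ exactly. Every answer can now be computed from the label. Run the algorithm on examples from $\mathcal D$. For uniform $\tau$, the classifier $\chi_\tau$ has expected error at most $B/T$. Polynomially large $T$ makes this smaller than any prescribed inverse polynomial. ∎

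## F Proofs of Technical Lemmas

### F.1 Proof of Lemma 1

The polynomial curve $r$ has degree exactly $K$ and no real zero, because $\phi$ contains the monomials $s^K$ and $1$. Let $c>0$ be the norm of its leading coefficient, and put $h(z)=c\prod_j(z-z_j)$. For real $s$,

$$
|h(s)|^2=\kappa(s)=\|r(s)\|_2^2,\qquad\operatorname{Im}\frac{h'(s)}{h(s)}=\sum_j\frac{\operatorname{Im}z_j}{|s-z_j|^2}=\pi K\mu(s).\tag{4}
$$

Fix $s_0$ with $u'(s_0)\ne0$. Let $e=u'(s_0)/\|u'(s_0)\|_2$ and $q(z)=e^\top r(z)$. Since $e\perp u(s_0)$,

$$
q(s_0)=0,\qquad q'(s_0)=|h(s_0)|\,\|u'(s_0)\|_2 .
$$

Also $|q|\le|h|$ on $\mathbb R$, and the coefficient of $z^K$ in $q$ has modulus at most $c$.

For complex $\omega$ with $|\omega|<1$, the polynomial $h_\omega=h-\omega q$ therefore has degree exactly $K$ and no real zero. Its zeros vary continuously with $\omega$, so they all remain in the upper half-plane. The computation in (4) then gives $\operatorname{Im}(h_\omega'/h_\omega)>0$ on $\mathbb R$. At $s_0$ this reads

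$$
\pi K\mu(s_0)>\operatorname{Im}\frac{\omega\,q'(s_0)}{h(s_0)} .
$$

The supremum of the right side over $|\omega|<1$ is $\|u'(s_0)\|_2$. ∎

### F.2 Proof of Lemma 2

If $b>1$, then $V^+=V$ and $v<b$, so all claims hold. Let $b\le1$. We have

$$
2\,\mathbb E[y\Delta]=G(b)\mathbf 1\{v\ge b\}+\int_b^1G'(s)\mathbf 1\{v\ge s\}\,ds=G(v)\mathbf 1\{v\ge b\},
$$

which proves (b).

Note that $V^{-1/2}GV^{-1/2}=uu^\top$, a matrix with trace and Frobenius norm equal to $1$. Since $u\perp u'$, Lemma 1 gives

$$
\|(uu^\top)'\|_F=\sqrt2\,\|u'\|_2\le\sqrt2\,\pi K\mu .\tag{5}
$$

Write $V^+=V^{1/2}(I+Z)V^{1/2}$ with $Z=2\eta yV^{-1/2}\Delta V^{-1/2}$. By (5), $\|Z\|_F\le9\eta KA$. To leave room for Appendix G, we use only the weaker bound

$$
\|Z\|_F\le18\eta KA\le\tfrac12 .\tag{6}
$$

This proves (a).

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $\log\det(I+Z)\ge\operatorname{tr}Z-\|Z\|_F^2$. By (b), $\mathbb E\operatorname{tr}Z=\eta\mathbf 1\{v\ge b\}$. Together with (6), this proves (c).

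For (d), the posted price is at least $b$. If $v<b$, then $y=0$ and $V^+=V$. If $v\ge b$, apply (c) with $A=1$ and use $350\eta K^2\le1/2$. ∎

### F.3 Proof of Lemma 3

In each algorithm, if a probe with base price $b$ has $v_t\ge b$, then $v_t$ is not certified. Thus $\kappa_t(v_t)>1$, and $\operatorname{tr}G(v_t)\le\|\phi(x_t,v_t)\|_2^2\le N$. By Lemma 2(b), a probe increases the expected trace of $V$ by at most $\eta N\le N/2$. Other rounds do not increase it. Since $\lambda\le1$, we get $\mathbb E\operatorname{tr}V_{T+1}\le N(1+T)$.

The arithmetic–geometric mean inequality and Jensen's inequality now give

$$
\mathbb E\log\det V_{T+1}-\log\det V_1\le N\log\frac{1+T}{\lambda}\le2KNL.\qquad∎
$$

## G Finite Precision

Assume that the contexts, $R$ and $\nu$ are rational. Round $\epsilon$ and $\rho$ down to powers of two. Let $\delta$ be the largest power of two with

$$
\delta\le\frac{\lambda\,2^{-T}}{4T(1+R)^{2K}},
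$$

and let $\Gamma=\delta\mathbb Z\cap[0,1]$. Note that $\log(1/\delta)\lesssim T+KL$. The complex roots of a rational polynomial can be approximated in time polynomial in its bit length and the number of bits required [21]. We make three changes.

**Certified numbers.** Only points of $\Gamma$ may be certified. The largest certified point is either $1$ or within $\delta$ of a real root of $\kappa-1$, so it can be found in polynomial time.

**Sampling.** The distribution function $\Psi$ of $\mu$ is a sum of arctangents. The standard separation bound for the distinct roots $z_j,\bar z_j$ shows that $\log(1/\operatorname{Im}z_j)$ is polynomially bounded. We can therefore compute dyadic values $\hat\Psi(p)$ with $|\hat\Psi(p)-\Psi(p)|\le\delta/4$.

On tails, choose $p\in\Gamma\cap(b,1]$ with probability

$$
\hat\mu_p=\tfrac12\big(\hat\Psi(p)-\hat\Psi(p-\delta)+\delta/2\big)\ \ge\ \tfrac12\big(\Psi(p)-\Psi(p-\delta)\big).
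$$

Post $p$ and set $\Delta=(G(p)-G(p-\delta))/\hat\mu_p$. These probabilities sum to at most $1$. With the remaining probability, post $b$ and set $\Delta=0$. The partial sums telescope, so $p$ can be sampled by binary search.

Integrating (5) shows that (6) still holds. The expectation in the proof of Lemma 2 also telescopes. So Lemma 2 holds with $v$ replaced by $\bar v=\delta\lfloor v/\delta\rfloor$. Since $b$ is a multiple of $\delta$, we have $\bar v\ge b$ exactly when $v\ge b$.

**Rounding.** After each round, replace $V$ by a dyadic matrix $\tilde V$ with $V\preceq\tilde V\preceq V+\delta I$. To do so, round the entries symmetrically to within $\delta/(2N)$ and add $\delta I/2$. By Lemma 2(a), all entries are at most $2^{O(T)}$ in modulus, so they have polynomial bit length.

It remains to check the analysis. Rounding can only increase the determinant. It adds at most $N/2$ to the trace per round, so Lemma 3 is unchanged.

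On a clean round, $|P(x_t,\bar v_t)|\le\delta(1+R)^{K-1}$, and $\kappa_t(\bar v_t)>1$ whenever a probe has $\bar v_t\ge b$. On a corrupted round, (1) applies to $\bar v_t$ as before. The changes therefore add at most $2\delta(1+R)^{2K}$ to our bound on $\mathbb E_t[w^{*\top}V_{t+1}w^*]$.

Since $V_{t+1}\succeq V_t/2$ and $\|w^*\|_2\ge1$, we always have $w^{*\top}V_tw^*\ge\lambda2^{-T}$. By the choice of $\delta$, each supermartingale used above remains one after multiplication by $(1+1/T)^{-(t-1)}$. The failure probability $1/T$ becomes at most $e/T$, which changes only absolute constants. ∎
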